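# End-to-End Inference for the Multivariate Probit Model in Polylogarithmic Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

The likelihood of the multivariate probit model is a Gaussian orthant probability. The estimator of Chen, Xue and Gomes (2018) is parallel, but it can need exponentially many samples. Markov chain methods use polynomial work, but their guarantees require polynomially many sequential steps. We show that both costs can be avoided on the labels that the model generates. Suppose that the residual covariance has bounded entries. Then, outside a set of label vectors of probability $\delta$, we compute the log-likelihood and its gradient to additive error $\epsilon$, and sample the latent posterior, in polylogarithmic depth and polynomial work. We need no warm start and no further assumption on the rank or the spectrum. For data from any other distribution, the depth is polynomial in the model's excess log-loss. The proof combines a concentration theorem for the posterior curvature with a trimmed gradient that contracts toward typical posterior points from everywhere.

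## 1. Introduction

Species observed at one site, objects in one image and topics of one document are all vectors of dependent binary labels. The multivariate probit model (MVP) describes such a vector as the signs of a Gaussian vector. Fitting it by maximum likelihood requires an orthant probability and its gradient for every data point. With $l$ labels this probability is usually exponentially small in $l$, so it must be computed to relative accuracy.

The classical methods are sequential. Importance samplers draw the coordinates one after another (Genz, 1992; Botev, 2017), and the sampler of Albert & Chib (1993) is a Markov chain. Write the covariance as $I+\Sigma_r$. The mixing time of that chain is at most of order $1+\lambda_{\max}(\Sigma_r)$, up to logarithms, and this is tight in the worst case (Ascolani & Zanella, 2025). Parallel Langevin samplers (Anari et al., 2024; Zhou & Sugiyama, 2025) have the same factor in their number of rounds. One latent factor shared by all labels already makes it of order $l$.

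Chen et al. (2018) built the Deep Multivariate Probit Model (DMVP) to remove sequential inference from training. Their estimator averages a product of univariate normal CDFs over independent draws. Its variance bound is exponential in general, and this cannot be repaired by a better analysis: for zero mean and $\Sigma_r=I$, one draw is a product of $l$ independent uniform variables, with relative variance $(4/3)^l-1$. This leaves the question behind their method unanswered. Can the likelihood be computed with polynomial work and almost no sequential steps?

We prove that **it can, for every model with bounded residual variances, on all but a negligible share of the labels that the model generates.** The proof has three parts. **(1)** The regularized Hessian of a probit posterior is constant up to a factor of three on almost all of its mass. **(2)** Given a rough location and a rough Hessian, a trimmed Langevin process samples the posterior in polylogarithmic depth. **(3)** When the labels are revealed in random batches of doubling size, a draw from each posterior supplies the location and the Hessian for the next.

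**Preview of results:** For constant residual variances, the depth bound falls from $\widetilde O(l)$ to $\operatorname{polylog}(l)$ (Theorem 1). The guarantee extends to misspecified data (Corollary 1). It covers the orthant probabilities of every Gaussian whose correlation matrix has smallest eigenvalue at least $1/\operatorname{polylog}(l)$, whatever its largest eigenvalue (Corollary 2).

## 2. Preliminaries

### 2.1. Notations

Let $\phi$ and $\Phi$ be the standard normal density and CDF, and put
$$f=\phi/\Phi,\qquad h(t)=-f'(t)=f(t)\,(t+f(t)).$$
We write $|x|$ for the Euclidean norm, $\|x\|_M^2=x^TMx$, and $t_+=\max(t,0)$. For matrices, $\|\cdot\|$ is the operator norm and $\preceq$ is the semidefinite order. The letter $C$ and all exponents $O(1)$ denote absolute constants. TV is total variation distance.

*Work* counts operations, and *depth* is the length of the longest chain of dependent operations. Real arithmetic, comparisons, $\sqrt{\cdot}$, $\exp$, $\log$, $\Phi$, and uniform or normal draws have unit cost. Matrix products and inverses take polylogarithmic depth and polynomial work (Csanky, 1976). So do Cholesky factors, by block recursion, and they may replace matrix square roots in the algorithm.

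### 2.2. Multivariate Probit Model

We use the parametrization of DMVP. The mean $\mu\in\mathbb R^l$ is arbitrary; in DMVP it is the output of a neural network. The residual covariance is $\Sigma_r=AA^T$, where $A\in\mathbb R^{l\times k}$ has rows $a_j^T$. Given $z\sim\mathcal N(0,I_k)$, the labels $y_j\in\{\pm1\}$ are independent, and $y_j$ has probability $\Phi(t_j(z))$, where $t_j(z)=y_j(\mu_j+a_j^Tz)$. Thus
$$\Pr(y)=(2\pi)^{-k/2}\int e^{-V(z)}dz,\qquad V(z)=\tfrac12|z|^2-\sum_j\log\Phi(t_j(z)).\tag{1}$$
The posterior of $z$ is $\pi\propto e^{-V}$, and
$$\nabla^2V=I+H,\qquad H(z)=\sum_jh(t_j(z))\,a_ja_j^T.$$
When $y$ is fixed we absorb $y_j$ into $(\mu_j,a_j)$, so that $t_j(z)=\mu_j+a_j^Tz$. With this convention,
$$\partial_{\mu_j}\log\Pr(y)=E_\pi[f(t_j(z))],\qquad \nabla_{a_j}\log\Pr(y)=E_\pi[f(t_j(z))\,z].\tag{2}$$

Let $R=\max(1,\max_j|a_j|)$, so that $R^2$ bounds the entries of $\Sigma_r$. Let $n=2+k+l+R+\|\mu\|_\infty$. For $\epsilon,\delta\in(0,\frac12]$, set
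$$L=C_0\log\frac{n}{\epsilon\delta},\qquad K=\lceil C_1R^2L^3\rceil,\qquad G(z)=KI+H(z).$$
Here $C_1$ is a large absolute constant, and $C_0\ge1$ is an absolute constant chosen after it.

## 3. End-to-End Parallel Inference for MVP

Two natural approaches fail, even on typical labels.

The first is to precondition $V$. Take $\mu=0$ and $\sqrt l$ independent blocks, each with $\sqrt l$ identical rows of norm 2. With probability tending to one, some block has all its labels equal. The curvature along its factor then ranges from $1$ to $1+4\sqrt l$, and no linear change of variables reduces this ratio.

The second is to anneal through warm starts. For $A=I$ and $\mu=0$, the KL divergence from the posterior to the prior is of order $l$. A short path between them must therefore contain a step with a very large density ratio.

### 3.1. Parallel Sampling Process

We replace a warm start by much weaker information. An *anchor* is a point $z_0$ together with a matrix $M\succeq KI$. It defines the set
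$$\mathcal Z(z_0,M)=\Big\{z:\ |z-z_0|\le nK,\quad \max_j|a_j^T(z-z_0)|\le K,\quad \tfrac1{54}M\preceq G(z)\preceq M\Big\}.$$
The anchor is useful when $\pi$ is concentrated on this set. The point $z_0$ itself may have exponentially small posterior density.

**Main idea:** We compare the algorithm with a stationary Langevin path driven by the same noise. That path stays in $\mathcal Z$, but the iterates need not, and at the iterates the curvature may be far too large or too small. We therefore replace $\nabla V$ by a field $g$ that behaves like a well-conditioned gradient whenever *one* of the two points being compared lies in $\mathcal Z$.

**Trimming.** The routine $\mathrm{Trim}(\bar c,v)$ takes caps $\bar c\in[0,5K]^l$ and prices $v\in[0,1]^l$. Put $b_j=K^{-7/2}M^{-1/2}a_j$ and start from $c=4^{-K}\bar c$. Repeat the following $2K^2$ times, and return $c$.

1. Form $Y=\sum_jc_jb_jb_j^T$. Call $j$ *blocked* in this round if $b_j^TY^Kb_j>v_j$.
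2. For each $j$ that is not blocked, replace $c_j$ by $\min(\bar c_j,(1+1/K)c_j)$.

**The trimmed gradient.** Given $x$, let $w_j=a_j^T(x-z_0)$. Let $J_+=\{j:t_j(z_0)>2K\}$ and $J_-=\{j:t_j(z_0)<-2K\}$. Split the other indices into $J_{\rm in}$, where $|w_j|\le2K$, and $J_{\rm out}$, where $|w_j|>2K$. Call Trim twice, with all unspecified caps and prices equal to zero.

- Compute $c$ with caps $f(t_j(x))$ and prices $1$ on $J_{\rm in}$.
- Compute $c'$ with caps $5K$ and prices $w_j^2/\max_{i\in J_{\rm out}}w_i^2$ on $J_{\rm out}$.

With $\tilde f(t)=f(\min(t,0))-t_+$, define
$$g(x)=x-\sum_{J_-}\tilde f(t_j(x))\,a_j-\sum_{J_{\rm in}}c_ja_j+\sum_{J_{\rm out}}c'_jw_ja_j.\tag{3}$$

**Sampling from an anchor.** For a target accuracy $\zeta$, set
$$\gamma=K^{-22},\quad \kappa=K^{-26},\quad \theta=\Big(\frac{\kappa\zeta^2}{12n^4}\Big)^2,\quad B=\Big\lceil\frac1\kappa\log\frac{4n^4K^2}{\zeta^2}\Big\rceil,\quad N=\lceil B/\theta\rceil.$$
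Draw independent $\xi_0,\dots,\xi_{N-1}\sim\mathcal N(0,2\theta\gamma M^{-1})$. Put $X_s^0=X_0^i=z_0$ for all $s$ and $i$. For layers $i=0,\dots,B-1$, compute
$$X_{s+1}^{i+1}=(1-\theta)X_s^{i+1}+\theta\big(X_s^i-\gamma M^{-1}g(X_s^i)\big)+\xi_s,\qquad 0\le s<N.\tag{4}$$
Return $X_N^B+(\zeta/n^2)\xi'$, where $\xi'$ is a fresh standard normal vector. Within a layer, all evaluations of $g$ run in parallel, and the linear recurrence in $s$ is solved by a prefix scan.

**Revealing the labels.** Let $m=\lceil\log_2n\rceil$ and draw independent uniforms $U_j\in[0,1]$. Put $S_0=\emptyset$ and $S_i=\{j:U_j\le2^{i-m}\}$ for $1\le i\le m$. Let $\pi_i$ and $G_i$ be defined using only the labels in $S_i$. Draw $\hat z_0\sim\mathcal N(0,I)$. For $i<m$, obtain $\hat z_{i+1}$ by running the sampler for $\pi_{i+1}$ from the anchor $(\hat z_i,18G_i(\hat z_i))$. The posterior sample is $\hat z=\hat z_m$.

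**The likelihood and its gradient.** Draw $\xi\sim\mathcal N(0,I_k)$ and define
$$V_r(z)=V(z)+\tfrac12|r(z-\hat z)-\xi|^2,\qquad 0\le r\le\rho:=n^4/\epsilon.$$
After a translation and a dilation by $\sqrt{1+r^2}$, this potential has the form (1), up to a constant, with shorter rows. Draw $r_1,\dots,r_P$ uniformly from $[0,\rho]$, where $P=(n/\epsilon)^{O(1)}$. In parallel, sample $z_p$ from the density proportional to $e^{-V_{r_p}}$. Each call uses the anchor $(\hat z,18G(\hat z))$, formed in its own transformed coordinates. Estimate $\log\Pr(y)$ by
$$\tfrac12|\xi|^2-k\log\rho-V(\hat z+\xi/\rho)+\frac\rho P\sum_{p=1}^P(z_p-\hat z)^T\big(r_p(z_p-\hat z)-\xi\big).\tag{5}$$
Estimate (2) by averaging over $P$ further draws with $r=0$.

### 3.2. Theoretical Analysis of the Convergence Behavior

**Theorem 1** *For every $\mu$, every $A$ and all $\epsilon,\delta\in(0,\frac12]$, the algorithm of Section 3.1 has*
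$$\text{depth }\ \Big(R\log\frac n{\epsilon\delta}\Big)^{O(1)}\qquad\text{and}\qquad\text{work }\ \Big(\frac n\epsilon\log\frac1\delta\Big)^{O(1)}.$$
*There is a set $\mathcal Y\subseteq\{\pm1\}^l$ with $\Pr(\mathcal Y)\ge1-\delta$ such that, for every $y\in\mathcal Y$:*

*(a) the law of $\hat z$ is within TV distance $\epsilon$ of the posterior $\pi$;*

*(b) with probability at least $1-\epsilon$, the estimates of $\log\Pr(y)$ and of all its partial derivatives in $\mu$ and $A$ have additive error at most $\epsilon$.*

The proof rests on the next two theorems, which hold for every label vector. All three are proved in the Appendix.

**Theorem 2** *Let $\bar G=E_\pi G(z)$. With probability at least $1-e^{-4L}$ over $z\sim\pi$, we have $\frac12\bar G\preceq G(z)\preceq\frac32\bar G$.*

**Theorem 3** *For every anchor and every $\zeta\in[e^{-L},\frac12]$, the sampler (4) has depth $K^{O(1)}$ and work $(nK/\zeta)^{O(1)}$. The TV distance between its output and $\pi$ is at most $\zeta+(N+1)\,\pi(\mathcal Z(z_0,M)^c)$.*

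During training the data do not follow the current model. The work depends only logarithmically on $1/\delta$, so Theorem 1 transfers to other distributions.

**Corollary 1** *Let $y\sim Q$, where $\mathrm{KL}(Q\,\|\Pr)\le D$, and let $\eta\in(0,1)$. Then (a) and (b) can be achieved outside a set of $Q$-probability $\eta$, in depth $\big(R\,(\log(n/\epsilon)+(D+1)/\eta)\big)^{O(1)}$ and work $(n(D+1)/(\epsilon\eta))^{O(1)}$.*

*Proof.* Take $\log(1/\delta)=(D+1)/\eta$. The data processing inequality gives $Q(\mathcal Y^c)\log(1/\delta)\le D+\log2$. ∎

The divergence here is the expected negative log-likelihood minus the entropy of the data. It is the part of the training loss that learning can remove.

**Corollary 2** *Let $X$ be a Gaussian vector whose correlation matrix $\Sigma$ satisfies $\Sigma\succeq\lambda I$ with $\lambda>0$. Theorem 1 holds for the orthant probabilities of $X$ with $R^2\le2/\lambda$.*

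*Proof.* Rescale the coordinates so that the covariance is $2\Sigma/\lambda$. Take $A$ to be the Cholesky factor of $2\Sigma/\lambda-I$. ∎

Removing the exceptional set in Theorem 1 would parallelize large-margin classification. Take unit vectors $x_1,\dots,x_d$, repeat each $s$ times as a row of $A$, and let $\mu=0$ and $y=(1,\dots,1)$. If their convex hull contains the origin, every $z$ has $x_i^Tz\le0$ for some $i$, so $\Pr(y)\le2^{-s}$. If instead a unit vector $v$ has $x_i^Tv\ge\eta$ for all $i$, conditioning on $v^Tz\ge4\sqrt{\log(2l)}/\eta$ gives $\log\Pr(y)\ge-C\eta^{-2}\log(2l)$. A value of $s$ polynomial in $d/\eta$ separates the two cases. Known parallel algorithms for this problem take time polynomial in the inverse margin or in the problem size (see Long & Servedio, 2013).

## 4. Other Related Work

Formula (1) is also the marginal likelihood of Bayesian probit regression with design $A$, and of probit Gaussian process classification with kernel matrix $\Sigma_r$. Theorem 1 therefore applies to both. The closest results for regression bound a global or local condition number (Chak et al., 2026; Chak & Zanella, 2025). Their uniform bounds assume a Gaussian design with sufficiently many observations per coefficient. Our design is arbitrary apart from its row norms, and $k$ may exceed $l$. Altmeyer (2022) also runs Langevin dynamics on a modified likelihood, to obtain polynomial sequential time. In the general oracle model, logarithmically many rounds are necessary even at constant condition number (Dogariu, 2026).

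Several tools come from earlier work. Iterating on a whole trajectory is the Picard method of Lee et al. (2018) and Anari et al. (2024), whose analyses assume a globally Lipschitz gradient. The routine Trim follows the multiplicative method for packing programs (Luby & Nisan, 1993), with a trace inequality of the kind used by Allen-Zhu et al. (2016) and Jambulapati et al. (2020). Comparing trimmed weights with unknown good weights is familiar from robust estimation (Diakonikolas et al., 2016). The symmetrization and moment argument in Theorem 2 is that of Huang & Tropp (2021); our addition is the self-bounding estimate (6). Revealing data in batches appears in Chopin (2002), and repeated halving of rows appears in Cohen et al. (2015). Treating the true latent vector as a posterior draw is the Nishimori identity. Formula (5) is path sampling (Gelman & Meng, 1998) along the Gaussian channel of stochastic localization (El Alaoui & Montanari, 2022).

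## 5. Conclusion

For bounded residual variances and typical labels, the multivariate probit likelihood, its gradient and its posterior can all be computed in polylogarithmic depth with polynomial work. Low rank is not needed. This is a complexity result: the exponents in our proof are large, and we make no claim about practical speed. It remains open whether the dependence on $R$ can be made polylogarithmic, which would cover nearly singular correlation matrices.

## 6. Appendix

We use the following known facts.

- **Sampford (1953).** We have $0<h<1$ and $h'<0$ on $\mathbb R$.
- **Strong log-concavity** (see Bakry et al., 2014). Let $\pi\propto e^{-V}$ on $\mathbb R^k$ with $\nabla^2V\succeq I$. The Brascamp–Lieb inequality states that $\operatorname{Var}_\pi F\le E_\pi[\nabla F^T(\nabla^2V)^{-1}\nabla F]$. For independent $z,z'\sim\pi$, the event $|b^T(z-z')|>t$ has probability at most $2e^{-t^2/(4|b|^2)}$. Integration by parts gives $E[\nabla V\nabla V^T]=E\nabla^2V$, and also $E|z-z^\circ|^4\le k(k+2)$, where $z^\circ$ is the mode.
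- **Matrix Bernstein** (Tropp, 2012). Let $X_j$ be independent, centered, symmetric $k\times k$ matrices with $\|X_j\|\le\beta$ and $\|\sum EX_j^2\|\le\sigma^2$. Then $\|\sum X_j\|\ge t$ has probability at most $2k\exp\big(-\frac{t^2/2}{\sigma^2+\beta t/3}\big)$.

Sections 6.1–6.4 use only $k+l\le n$, $R\le n$ and $|a_j|\le R$. They do not use the size of $\mu$. They therefore apply, with the same $n$, $L$ and $K$, to each $\pi_i$ and to each transformed $V_r$. We use without comment that $n\le e^L$ and that $K/(R^2L^3)$ is large.

### 6.1. Concentration of the Curvature

**Lemma 1** *We have $f(t)\le1+|t|$ for all $t$, and $f(t)\le e^{-t^2/2}$ for $t\ge0$. Moreover,*
$$\frac1{2(1+|t|)}\le\frac{h(t)}{f(t)}\le1+t_+,\qquad \frac{h'(t)^2}{h(t)}\le CL\,(h(t)+e^{-L}).$$

*Proof.* The bounds on $f$ follow from $f(0)=\sqrt{2/\pi}$, from $-1<f'<0$, and from $f\le2\phi$ on $[0,\infty)$. The function $h/f=t+f$ is increasing. For $t\ge0$ it lies in $[f(0),1+t]$. For $t\le0$ it lies between $h(0)/(1+|t|)$ and $f(0)$, and $h(0)=2/\pi$.

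Next, $h'=-h\,(t+f)+f(1-h)$ is negative, and its second term is positive. So $|h'|\le(1+t_+)h$. This proves the last claim for $t\le2\sqrt L$. For larger $t$, we have $h'^2/h\le(1+t)^3e^{-t^2/2}\le Ce^{-L}$. ∎

*Proof of Theorem 2.* Put $\hat G=\bar G^{-1/2}G\bar G^{-1/2}$ and $\hat a_j=\bar G^{-1/2}a_j$. Then $E\hat G=I$ and $|\hat a_j|^2\le R^2/K$. Write $h_j=h(t_j(z))$ and $h_j'=h'(t_j(z))$. Let $\partial_\alpha$ be the derivative in $z$ along column $\alpha$ of $(I+H(z))^{-1/2}$, and let $\Gamma=\sum_\alpha(\partial_\alpha\hat G)^2$.

For $x\in\mathbb R^k$, expanding gives $x^T\Gamma x=\sum_{i,j}\Pi_{ij}\Xi_{ij}s_is_j$, where
$$\Pi_{ij}=\sqrt{h_ih_j}\;a_i^T(I+H)^{-1}a_j,\qquad \Xi_{ij}=\hat a_i^T\hat a_j,\qquad s_j=h_j'h_j^{-1/2}\,\hat a_j^Tx.$$
We have $\Pi\preceq I$ and $\Xi\succeq0$. By the Schur product theorem, their entrywise product is at most $\operatorname{diag}(\Xi)\preceq(R^2/K)I$. Also $\sum_j(h_j+e^{-L})a_ja_j^T\preceq H+R^2I\preceq G$. Lemma 1 now gives
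$$\Gamma(z)\preceq v\,\hat G(z),\qquad v=CR^2L/K.\tag{6}$$

Let $q$ be an odd integer in $[2L,2L+2]$. Let $D=\hat G(z)-\hat G(z')$ for independent $z,z'\sim\pi$. By symmetry, $ED^q=0$. In an eigenbasis of $D$, differentiating $D^q$ multiplies each entry of $\partial_\alpha D$ by a divided difference of $t^q$ at two eigenvalues $\lambda,\lambda'$. By convexity of $t^{2q-2}$, the square of this divided difference is at most $q^2(\lambda^{2q-2}+\lambda'^{\,2q-2})/2$. Hence
$$\|\partial_\alpha D^q\|_F^2\le q^2\operatorname{tr}\big(D^{2q-2}(\partial_\alpha D)^2\big).$$
Apply Brascamp–Lieb on $\pi\otimes\pi$ to each entry of $D^q$ and sum. The two variables contribute equally, so
$$E\operatorname{tr}D^{2q}\le2q^2E\operatorname{tr}(D^{2q-2}\Gamma(z)).$$
Hölder's inequality and (6) give
$$E\operatorname{tr}D^{2q}\le(2q^2)^qE\operatorname{tr}\Gamma^q\le k(2q^2v)^qE\|\hat G\|^q.$$

Let $\nu=(E\|\hat G-I\|^{2q})^{1/(2q)}$, which is finite because $h<1$. Jensen's inequality gives $\nu^{2q}\le E\operatorname{tr}D^{2q}$. Since $k^{1/q}\le2$, we obtain $\nu^2\le4q^2v(1+\nu)$. For large $C_1$ we have $4q^2v\le1/42$, which forces $\nu\le1/6$. By Markov's inequality, $\|\hat G-I\|>\frac12$ has probability at most $9^{-q}\le e^{-4L}$. ∎

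Combine Theorem 2 with the tail bound for linear functions, applied to the $l$ rows and the $k$ coordinate vectors. For independent $z,z'\sim\pi$, with probability at least $1-3e^{-4L}$,
$$|z-z'|\le nK,\qquad \max_j|a_j^T(z-z')|\le K,\qquad \tfrac13G(z')\preceq G(z)\preceq3G(z').\tag{7}$$
The maximum may run over all $l$ rows even when $\pi$ and $G$ use only some of the labels.

### 6.2. The Trimming Routine

The next lemma says that Trim can fall short of an unknown feasible vector $p$ only by exceeding it much more elsewhere.

**Lemma 2** *The vector $c=\mathrm{Trim}(\bar c,v)$ satisfies $0\le c\le\bar c$ and $\sum_jc_ja_ja_j^T\preceq4K^7M$. For every $p$ with $0\le p\le\bar c$ and $\sum_jp_ja_ja_j^T\preceq20KM$,*
$$\sum_jv_j(p_j-c_j)_+\le\frac{480}{K^3}\Big(\sum_jv_j(c_j-p_j)_++k2^{-K}\Big).$$

*Proof.* Let $T=2K^2$. Let $c^i$ and $Y_i$ be the values after $i$ rounds, and let $\Psi_i=\operatorname{tr}Y_i^{K+1}$. Since $|b_j|\le1$ and $\sum_j\bar c_j\le2^K$, we have $\Psi_0\le2^{-K}$.

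*One round.* Put $D=Y_{i+1}-Y_i$, $X=Y_i+\sigma D$ and $\psi(\sigma)=\operatorname{tr}(DX^K)$ for $\sigma\in[0,1]$. We have $0\preceq D\preceq Y_i/K$. So we may work on the range of $Y_i$, where $X$ is invertible and $DX^{-1}D\preceq D/K$. For $\alpha,\beta>0$ and $0\le r<K$,
$$\alpha^r\beta^{K-1-r}+\beta^r\alpha^{K-1-r}\le\alpha^{-1}\beta^K+\beta^{-1}\alpha^K.$$
Using this in an eigenbasis of $X$ gives
$$\psi'=\sum_{r=0}^{K-1}\operatorname{tr}(DX^rDX^{K-1-r})\le K\operatorname{tr}(DX^{-1}DX^K)\le\psi.$$
Thus $\psi(\sigma)\le e^\sigma\psi(0)$, and
$$\Psi_{i+1}-\Psi_i=(K+1)\int_0^1\psi\le3K\sum_j(c_j^{i+1}-c_j^i)\,b_j^TY_i^Kb_j.\tag{8}$$
Only unblocked coordinates change, and $v_j\le1$. Therefore $\Psi_T\le(3K+1)2^K\le4^{K+1}$. This gives $Y_T\preceq4I$, which is the matrix bound.

*Comparison with $p$.* Let $W=\operatorname{tr}Y_T^K$. The matrices $Y_i$ increase, so $\operatorname{tr}Y_i^K\le W$. Since $\sum_jp_jb_jb_j^T\preceq20K^{-6}I$,
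$$\sum_{i<T}\sum_jp_j\,b_j^TY_i^Kb_j\le40K^{-4}W.\tag{9}$$
A coordinate that is never blocked reaches its cap, because $(1+1/K)^T\ge4^K$. So each $j$ with $c_j<p_j$ is blocked at least once, and (9) gives
$$\sum_jv_j(p_j-c_j)_+\le40K^{-4}W.$$

It remains to bound $W$. Let $\mathcal E=\sum_jv_j(c_j-p_j)_+$. In (8), use
$$c_j^{i+1}-c_j^i\le p_j+\big[(c_j^{i+1}-p_j)_+-(c_j^i-p_j)_+\big].$$
The bracket is nonnegative, and it vanishes when $j$ is blocked. Summing over rounds and using (9), we get $\Psi_T\le2^{-K}+3K(40K^{-4}W+\mathcal E)$. Splitting the eigenvalues of $Y_T$ at $\frac12$ gives $W\le2\Psi_T+k2^{-K}$. As $240K^{-3}\le\frac12$, these two bounds imply $W\le12K(\mathcal E+k2^{-K})$. ∎

### 6.3. Contraction Toward Typical Points

**Lemma 3** *Let $\tau=2^{-K/2}$. For every $x\in\mathbb R^k$ and every $z\in\mathcal Z(z_0,M)$,*
$$\big\|(x-\gamma M^{-1}g(x))-(z-\gamma M^{-1}\nabla V(z))\big\|_M\le(1-\kappa)\|x-z\|_M+\sqrt\tau.$$

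*Proof.* Put $u=x-z$ and $F=g(x)-\nabla V(z)$. We prove that
$$u^TF\ge K^{-3}\|u\|_M^2-\tau,\qquad \|F\|_{M^{-1}}\le K^9\|u\|_M+\sqrt\tau.\tag{10}$$
Expanding the square then gives $\|u-\gamma M^{-1}F\|_M^2\le(1-K^{-25})\|u\|_M^2+\tau$, and the lemma follows.

*Decomposition.* Write $\Delta_j=a_j^Tu$, $f_j=f(t_j(z))$ and $h_j=h(t_j(z))$. On $[-4K,4K]$, Lemma 1 gives
$$-(\log f)'=h/f\in[1/(10K),\,5K].\tag{11}$$
This interval contains $t_j(z)$ for $j\in J_{\rm in}\cup J_{\rm out}$, and it contains $t_j(x)$ for $j\in J_{\rm in}$. Since $H(z)\preceq M$,
$$\sum_{J_{\rm in}\cup J_{\rm out}}f_ja_ja_j^T\preceq10KM.\tag{12}$$
For $j\in J_{\rm in}$, put $p_j=\min(f(t_j(x)),2f_j)$, $e_j=(c_j-p_j)_+$ and $d_j=(p_j-c_j)_+$. Then $F=u+F_1+F_2+F_3+F_4$, where
$$F_1=\sum_{J_-}\big(f_j-\tilde f(t_j(x))\big)a_j+\sum_{J_{\rm in}}(f_j-p_j)a_j,\qquad F_2=\sum_{J_{\rm in}}(d_j-e_j)a_j,$$
$$F_3=\sum_{J_{\rm out}}(c'_jw_j+f_j)a_j,\qquad F_4=\sum_{J_+}f_ja_j.$$

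We bound norms by Cauchy–Schwarz. If $\lambda_j\ge0$ and $\sum_j\lambda_ja_ja_j^T\preceq\Lambda M$, then
$$\Big\|\sum_j\lambda_js_ja_j\Big\|_{M^{-1}}^2\le\Lambda\sum_j\lambda_js_j^2.\tag{13}$$
If also $|s_j|\le\omega|\Delta_j|$ whenever $\lambda_j>0$, this norm is at most $\Lambda\omega\|u\|_M$.

*The term $F_1$.* We claim that each coefficient equals $\omega_jh_j\Delta_j$ for some $\omega_j\in[1/(100K^2),100K^2]$.

For $j\in J_-$ we have $t_j(z)<0$. So $f_j=\tilde f(t_j(z))$ and $h_j\in[\frac12,1]$. The slope of $\tilde f$ lies in $[-1,-\frac12]$ everywhere, which proves the claim for these indices.

For $j\in J_{\rm in}$, (11) gives $f(t_j(x))=f_je^{-s_j\Delta_j}$ with $s_j\in[1/(10K),5K]$. Thus $f_j-p_j=f_j\chi(s_j\Delta_j)$, where $\chi(t)=1-\min(e^{-t},2)$. The function $\chi$ has the sign of $t$, and $\frac12\min(|t|,1)\le|\chi(t)|\le2|t|$. Since $|\Delta_j|\le3K$, the value $\chi(s_j\Delta_j)$ is $\Delta_j$ times a number in $[1/(20K),10K]$. Finally $f_j/h_j\in[1/(5K),10K]$, and the claim follows. Hence
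$$u^TF_1\ge\frac1{100K^2}\sum_{J_-\cup J_{\rm in}}h_j\Delta_j^2,\qquad \|F_1\|_{M^{-1}}\le100K^2\|u\|_M.$$

*The term $F_2$.* By (12), Lemma 2 applies to $p$. It gives $\sum d_j\le480K^{-3}(\sum e_j+k2^{-K})$. If $e_j>0$, then $f(t_j(x))\ge c_j>p_j$, so $f(t_j(x))>2f_j$. By (11), this forces $\Delta_j\le-1/(8K)$. Therefore
$$u^TF_2\ge\frac1{8K}\sum e_j-3K\sum d_j\ge-k2^{-K}.$$
Since $e_j\le c_j$, (13) gives $\|\sum e_ja_j\|_{M^{-1}}\le32K^8\|u\|_M$. Similarly,
$$\sum e_j\le64K^2\sum c_j\Delta_j^2\le256K^9\|u\|_M^2.$$
Since $d_j\le2f_j$, (12) and (13) give
$$\Big\|\sum d_ja_j\Big\|_{M^{-1}}^2\le20K\sum d_j\le256K^9\|u\|_M^2+k2^{-K}.$$

*The term $F_3$.* For $j\in J_{\rm out}$ we have $|w_j|>2K$ and $|w_j-\Delta_j|\le K$. So $\Delta_j/w_j\in[\frac12,\frac32]$ and $|\Delta_j|\ge K$. Apply Lemma 2 to $c'$ with the comparison vector $(f_j)_{j\in J_{\rm out}}$. This vector is admissible by (12) and because $f_j\le5K$. We obtain
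$$\sum c'_jw_j^2\ge\sum f_jw_j^2-k2^{-K}\max w_j^2,\qquad \max w_j^2\le4R^2|u|^2.$$
Use $w_j\Delta_j\ge w_j^2/2\ge\frac29\Delta_j^2$ and $|\Delta_j|\le\Delta_j^2/K$. Then
$$u^TF_3\ge\Big(\frac29-\frac1K\Big)\sum_{J_{\rm out}}f_j\Delta_j^2-\frac{|u|^2}4\ge\frac1{100K^2}\sum_{J_{\rm out}}h_j\Delta_j^2-\frac{|u|^2}4.$$
By (13), $\|F_3\|_{M^{-1}}\le(8K^7+10K)\|u\|_M$.

*The term $F_4$.* For $j\in J_+$ we have $t_j(z)>K$. Lemma 1 gives $|F_4|\le2^{-K}$ and $\sum_{J_+}h_j\Delta_j^2\le|u|^2$. In particular, $u^TF_4\ge-|u|^2/4-4^{-K}$.

Adding the lower bounds and using $G(z)\succeq M/54$,
$$u^TF\ge\frac{|u|^2}2+\frac1{100K^2}\sum_{j\notin J_+}h_j\Delta_j^2-\tau\ge\frac{u^TG(z)u}{100K^2}-\tau\ge K^{-3}\|u\|_M^2-\tau.$$
Adding the norm bounds, together with $\|u\|_{M^{-1}}\le\|u\|_M$, gives the second half of (10). ∎

### 6.4. Proof of Theorem 3

One evaluation of $g$ takes $O(K^2)$ rounds of matrix operations. There are $B=K^{O(1)}$ layers, and $N=(nK/\zeta)^{O(1)}$. This gives the depth and work bounds.

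The error bound is trivial if $\mathcal Z=\mathcal Z(z_0,M)$ is empty. Otherwise $M\preceq54(K+lR^2)I$, so $\|z-z_0\|_M\le(nK)^2$ on $\mathcal Z$. Also $\nabla^2V\preceq(1+lR^2)I\preceq nM$ everywhere.

Consider the stationary diffusion
$$dZ=-M^{-1}\nabla V(Z)\,dt+\sqrt2\,M^{-1/2}dW,\qquad Z(0)\sim\pi.$$
Let $Z_s=Z(s\theta\gamma)$, and take the $\xi_s$ in (4) to be its noise increments. Then
$$Z_{s+1}=(1-\theta)Z_s+\theta\big(Z_s-\gamma M^{-1}\nabla V(Z_s)\big)+\xi_s+\nu_s,$$
where $\nu_s$ is the error made by freezing the drift during one step. We have $E\|\nabla V\|_{M^{-1}}^2=E\operatorname{tr}(M^{-1}\nabla^2V)\le n^2$. So during that step,
$$E\|Z(t)-Z_s\|_M\le n\theta+\sqrt{2k\theta}\le3n\sqrt\theta.$$
The drift is $n$-Lipschitz in the $M$-norm, so $E\|\nu_s\|_M\le3n^2\theta^{3/2}$.

Let $\Omega$ be the event that $Z_0,\dots,Z_N$ all lie in $\mathcal Z$. Its complement has probability at most $(N+1)\pi(\mathcal Z^c)$. Put $\varepsilon_s^i=E[1_\Omega\|X_s^i-Z_s\|_M]$ and $\beta=\sqrt\tau+3n^2\sqrt\theta$. By Lemma 3,
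$$\varepsilon_{s+1}^{i+1}\le(1-\theta)\varepsilon_s^{i+1}+\theta(1-\kappa)\varepsilon_s^i+\theta\beta,\qquad \varepsilon_s^0,\ \varepsilon_0^i\le(nK)^2.$$
Induction on $i$, and on $s$ for fixed $i$, gives
$$\varepsilon_s^i\le(nK)^2\big[(1-\kappa)^i+(1-\theta\kappa)^s\big]+\beta/\kappa.$$
Since $\zeta\ge e^{-L}$, we have $\sqrt\tau/\kappa\le\zeta^2/(4n^2)$. The choices of $B$, $N$ and $\theta$ bound each of the other three terms by the same amount. So $\varepsilon_N^B\le\zeta^2/n^2$.

Let $\sigma=\zeta/n^2$. The laws $\mathcal N(x,\sigma^2I)$ and $\mathcal N(z,\sigma^2I)$ are within TV distance $|x-z|/(2\sigma)$. The output is therefore within $\zeta/2+(N+1)\pi(\mathcal Z^c)$ of $\pi*\mathcal N(0,\sigma^2I)$.

Translating $\pi$ by a vector $b$ changes it by at most $\frac12E_\pi|b^T\nabla V|$ in TV. Also $E_\pi|\nabla V|^2\le k+lR^2\le n^3$. Averaging over $b=\sigma\xi'$ shows that the convolution is within $\sigma n^{3/2}/2\le\zeta/2$ of $\pi$. ∎

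### 6.5. Proof of Theorem 1

Run all $m+2P$ calls of the sampler with $\zeta=\epsilon/(8(m+2P))$. Then $(N+1)/\zeta\le(nL/\epsilon)^{O(1)}$, with an exponent that does not depend on $C_0$. We fix $C_0$ so large that
$$(N+1)e^{-L}\le\zeta.\tag{14}$$
In particular, $\zeta\ge e^{-L}$. The first $m$ calls are sequential and the others are simultaneous. So Theorem 3 gives the stated depth and work.

**Each posterior anchors the next.** For $0\le i<m$, let $\mathcal Z_i(z')$ be the set $\mathcal Z(z',18G_i(z'))$ formed for the posterior $\pi_{i+1}$. Define
$$\alpha_i(y,U)=E_{z'\sim\pi_i}\big[\pi_{i+1}(\mathcal Z_i(z')^c)\big].$$
To bound its mean, draw $(z^*,y)$ from the model, draw $U$ independently, and then draw $z'\sim\pi_i$ with fresh randomness. Given $U$, the labels in $S_{i+1}$ and $z'$, the vector $z^*$ has law $\pi_{i+1}$. These same variables determine the set $\mathcal Z_i(z')$. Hence $E\alpha_i$ is the probability that $z^*\notin\mathcal Z_i(z')$.

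Given only $U$ and the labels in $S_i$, the vectors $z^*$ and $z'$ are independent draws from $\pi_i$. So they satisfy (7), with $G_i$ in place of $G$, except with probability $3e^{-4L}$.

Now condition instead on $(z^*,y)$. For $i\ge1$, the matrix $G_i(z^*)$ is $KI$ plus a sum of independent terms. Its mean is $\tilde G_i=KI+2^{i-m}H(z^*)$. After conjugation by $\tilde G_i^{-1/2}$, matrix Bernstein applies with $\beta=\sigma^2=R^2/K$. It shows that
$$\tfrac12\tilde G_i\preceq G_i(z^*)\preceq\tfrac32\tilde G_i$$
except with probability $2ke^{-K/(10R^2)}$. We have $\tilde G_{i+1}\preceq2\tilde G_i$, and $\tilde G_1\preceq3KI=3G_0$. So for each $0\le i<m$, except with probability $e^{-4L}$,
$$G_i(z^*)\preceq G_{i+1}(z^*)\preceq6G_i(z^*).$$

When both events hold, $\frac13G_i(z')\preceq G_{i+1}(z^*)\preceq18G_i(z')$, and $z^*\in\mathcal Z_i(z')$. Thus $E\alpha_i\le4e^{-4L}$. Define
$$\mathcal Y=\Big\{y:\ E_U\sum_{i<m}\alpha_i(y,U)\le e^{-L}\Big\}.$$
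By Markov's inequality, $\Pr(\mathcal Y^c)\le4me^{-3L}\le\delta$.

**Part (a).** Fix $y\in\mathcal Y$. Given $U$, stage $i$ is a Markov kernel. By Theorem 3, it maps $\pi_i$ to within $\zeta+(N+1)\alpha_i$ of $\pi_{i+1}$. Markov kernels do not increase TV distance, so these errors add. Averaging over $U$ and using (14), the law of $\hat z$ is within $(m+1)\zeta\le\epsilon$ of $\pi$.

**Part (b): reduction to exact draws.** Replace $\hat z$ by an exact draw from $\pi$, at TV cost $(m+1)\zeta$. For fixed $r$, put $o=r\hat z+\xi$. Then $V_r(z)=V(z)+\frac12|rz-o|^2$. So $\pi^{(r)}\propto e^{-V_r}$ is exactly the conditional law of $\hat z$ given $o$.

By (7), the set defined by the anchor at $\hat z$ misses expected $\pi^{(r)}$-mass at most $3e^{-4L}$. By Theorem 3 and (14), each of the last $2P$ calls can be replaced by an exact conditional draw at expected TV cost $2\zeta$. The total cost of all replacements is at most $\epsilon/4$. From now on all draws are exact.

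**Part (b): the likelihood.** Let $\mathcal I(r)=\int e^{-V_r}$ and $\bar z=\hat z+\xi/\rho$. Then
$$\mathcal I(0)=(2\pi)^{k/2}e^{-|\xi|^2/2}\Pr(y),\qquad \mathcal I(\rho)=(2\pi)^{k/2}\rho^{-k}E_{\xi'}e^{-V(\bar z+\xi'/\rho)},$$
where $\xi'$ is standard normal. Differentiating under the integral gives
$$\log\mathcal I(0)-\log\mathcal I(\rho)=\int_0^\rho E_{\pi^{(r)}}\big[(z-\hat z)^T(r(z-\hat z)-\xi)\big]\,dr.\tag{15}$$
So the estimate (5) has two sources of error.

The first is the replacement of $\log E_{\xi'}e^{-V(\bar z+\xi'/\rho)}$ by $-V(\bar z)$. Convexity of $V$ bounds their difference above by $|\nabla V(\bar z)|^2/(2\rho^2)$. Jensen's inequality and $\nabla^2V\preceq I+A^TA$ bound it below by $-n^3/(2\rho^2)$. Moreover,
$$E|\nabla V(\bar z)|^2\le2n^3+2n^6k/\rho^2\le3n^3.$$
The expected absolute error is thus at most $2n^3/\rho^2$. It exceeds $\epsilon/2$ with probability at most $\epsilon/4$.

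The second is the Monte Carlo error in (15). Given $(\hat z,\xi)$, the $P$ terms of (5) are independent, and their sum, scaled by $\rho/P$, is unbiased for (15). For fixed $r$ and $z\sim\pi^{(r)}$, the pair $(z,o)$ has the same law as $(\hat z,o)$. Hence $z\sim\pi$, and $r(z-\hat z)-\xi=rz-o$ is standard normal. Cauchy–Schwarz and the fourth-moment bound show that the integrand has second moment at most $Ck^2$. The mean squared error is therefore at most $C\rho^2k^2/P$. For a suitable $P=(n/\epsilon)^{O(1)}$, this error exceeds $\epsilon/2$ with probability at most $\epsilon/4$.

**Part (b): the gradient.** By strong convexity, the mode satisfies
$$|z^\circ|\le|\nabla V(0)|\le lR(1+\|\mu\|_\infty)\le n^3.$$
So $E_\pi|z|^4\le n^{O(1)}$. Since $f(t)\le1+|t|$, every integrand in (2) has variance $n^{O(1)}$. Apply Chebyshev's inequality and a union bound over the $l(k+1)$ derivatives. For a suitable $P=(n/\epsilon)^{O(1)}$, all estimates are within $\epsilon$ except with probability $\epsilon/4$.

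The four failure probabilities sum to at most $\epsilon$. ∎
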